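# Minimax optimal subgroup identification for every margin exponent and arbitrary covariate distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The units whose conditional average treatment effect (CATE) exceeds a threshold form an upper level set of the CATE. Bonvini, Kennedy and Keele (2023) found the minimax rate $n^{-(1+\xi)/T}$ for this set, where $\xi$ is the margin exponent and $n^{-1/T}$ is the pointwise CATE rate. They require $\xi\gamma\le d$, with $\gamma$ the smoothness of the CATE and $d$ the dimension, and pose the removal of this restriction as an open problem. Their estimator also needs a locally nondegenerate covariate distribution and an accurate estimate of its density. We remove all three requirements. For arbitrary covariate distributions, the minimax rate is $n^{-(1+\xi)/(T+\xi)}$ for all margin and smoothness exponents. Under nondegeneracy at the estimation bandwidth, it is $n^{-(1+\xi)/T}$ for every $\xi$. We also find the rates when nondegeneracy holds only at coarser scales, or at all scales. The covariate distribution may be known or unknown, and $T$ is explicit in both cases. The polynomial rates are sharp up to constants except in one regime with unknown covariate distribution, where we determine the exponent.

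## 1 Introduction

A treatment that helps on average need not help everyone, so an analyst often wants to know who benefits. Let $Y$ be an outcome, $A$ a binary treatment and $X\in[0,1]^d$ the covariates. Without unmeasured confounding, the CATE is $\tau(x)=\mathbb E(Y\mid A=1,X=x)-\mathbb E(Y\mid A=0,X=x)$. For a threshold $\theta$, the subgroup of interest is
$$\Gamma=\{x:\tau(x)>\theta\}.$$
For $\theta=0$, treating exactly this subgroup maximises the mean outcome.

Bonvini, Kennedy and Keele (2023), henceforth BKK, studied this problem when the propensity score, the control regression and the CATE have Hölder smoothness $\alpha$, $\beta$ and $\gamma$. They threshold the Lp-R-Learner of Kennedy et al. (2024) and prove that it is optimal when $\xi\gamma\le d$. Even for $\xi=1$, this leaves out every CATE with $\gamma>d$. Their upper bound also places two demands on the design, that is, the law of $X$. Local Gram matrices must be well conditioned, and the design density must be estimated accurately.

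Later minimax work concerns the CATE itself. Liu and Neykov (2026) give $L_2$ and $L_\infty$ rates under conditions on the design. Hou and Li (2026) find the pointwise exponent for an unknown density bounded above and away from zero, and show that it can be worse than for the uniform density. Aronow and Lopatto (2026) found this phenomenon in variance estimation; see also the estimator of Dobriban et al. (2026). Earlier, Gao and Han (2020) treated densities not bounded below, for a control regression of smoothness at most one.

Related work covers classification (Audibert and Tsybakov, 2007), density level sets (Rigollet and Vert, 2009) and subgroup selection (Reeve et al., 2023), where there is no unknown propensity score. Policy learning (Luedtke and Chambaz, 2017; Athey and Wager, 2021) usually assumes accurate nuisance estimators. To our knowledge, the theorem of BKK is still the best available for CATE level sets with rough nuisance functions.

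### 1.1 Our contribution

Theorem 1 gives the following minimax rates for all $\alpha,\beta,\gamma>0$. The exponent $T$ is defined in (1), and $h_n=n^{-1/(\gamma T)}$.

| Design | Margin exponent | Minimax rate |
|---|---|---|
| arbitrary | all $\xi\ge0$ | $n^{-(1+\xi)/(T+\xi)}$ |
| nondegenerate down to a scale $h\ge h_n$ | all $\xi\ge0$ | $\{h^\gamma\wedge n^{-1/(T+\xi)}\}^{1+\xi}$ |
| nondegenerate down to $h_n$, as in BKK | all $\xi\ge0$ | $n^{-(1+\xi)/T}$ |
| nondegenerate at all scales, $d\ge2$ | $\xi(\gamma\wedge1)\le d$ | $n^{-(1+\xi)/T}$ |

Beyond the range of the last row, the risk is exponentially small. The theorem also covers $d=1$. The last two rows answer the question of BKK, whether nondegeneracy is required at the bandwidth or at every scale.

When $\alpha\vee\beta\le1$, or the nuisance functions are smooth enough for the oracle rate, no knowledge of the design is needed. Otherwise an unknown design increases $T$, and our bounds match up to an arbitrarily small power of $n$.

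The first row does not follow from mean squared error bounds. Even if the $L_2$ rate $n^{-1/T}$ were available for every design, Proposition 2 of BKK would give only the exponent $(1+\xi)/(T+\xi T/2)$. This is smaller than ours for every $\xi>0$, because $T>2$.

Our main tool is a test for the sign of the treatment effect on an arbitrary measurable set (Lemma 1). Its exponential error bound depends on the number of observations in the set, and not on the shape of the set or on the design.

## 2 Notation

We observe $n$ independent copies of $(X,A,Y)\in\mathcal X\times\{0,1\}\times[0,1]$, where $\mathcal X=[0,1]^d$. Fix $\theta\in(-1,1)$. Let $F$ be the law of $X$, and put
$$\pi(x)=\mathbb P(A=1\mid X=x),\qquad \mu_a(x)=\mathbb E(Y\mid A=a,X=x),\qquad \tau=\mu_1-\mu_0 .$$
The Hölder norm $\|g\|_{(\zeta)}$ is the largest supremum norm of a partial derivative of order less than $\zeta$, plus the Hölder constant, of order $\zeta-\lceil\zeta\rceil+1$, of the highest such derivatives. We write $\mathcal C_y(x)$ for the cube of side $y$ centred at $x$, and $\|g\|_{\mathcal C}=\sup_{\mathcal C}|g|$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the fixed model parameters unless stated otherwise.

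The loss and the minimax risk over a model $\mathcal Q$ are
$$d_H(\widehat\Gamma,\Gamma)=\int_{\widehat\Gamma\triangle\Gamma}|\tau-\theta|\,dF,\qquad \mathcal R_n(\mathcal Q)=\inf_{\widehat\Gamma}\sup_{P\in\mathcal Q}\mathbb E_P\,d_H(\widehat\Gamma,\Gamma).$$
The design is *known* if $\widehat\Gamma$ may depend on $F$, and *unknown* otherwise. Let $s=(\alpha+\beta)/2$ and $s_1=\{(\alpha\wedge1)+(\beta\wedge1)\}/2$, and define
$$T_0=2+\frac d\gamma,\qquad T=\max\Big\{T_0,\ \frac{T_0+\nu d/(2s)}{1+\nu}\Big\},\qquad \nu=\begin{cases}1&\text{for known design,}\\ s/s_1&\text{for unknown design.}\end{cases}\tag{1}$$
Thus $T>T_0$ exactly in the low-smoothness regime $s<\frac{d/4}{1+d/(2\gamma)}$. In that regime, $\nu=1$ gives the exponent $T=1+d/(4s)+d/(2\gamma)$ of BKK, and $\nu=s/s_1$ gives the reciprocal of the exponent of Hou and Li (2026).

We use four classical facts.

- **(F1)** For $u\le1$, the ball $\{\|g\|_{(\zeta)}\le L\}$ has a supremum-norm $u$-net of log-cardinality $O(u^{-d/\zeta})$ (Kolmogorov and Tikhomirov, 1959).
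- **(F2)** Given a degree and $z>0$, there is $\kappa>0$ with the following property. For every cube $\mathcal C\subset\mathbb R^d$ and polynomial $p$ of at most that degree, $\{|p|<\kappa\|p\|_{\mathcal C}\}$ fills at most a fraction $z$ of $\mathcal C$ (Brudnyi and Ganzburg, 1973).
- **(F3)** Any $m$ polynomials of bounded degree on $\mathbb R^d$ realise $O(m^d)$ sign patterns in $\{-,0,+\}^m$ (Warren, 1968; Pollack and Roy, 1993).
- **(F4)** If $g$ is $C^j$ on an interval, with $j\ge1$ and $|g^{(j)}|\ge c$, then $\{|g|\le t\}$ has length at most $C_j(t/c)^{1/j}$ (Carbery et al., 1999).

## 3 Estimation

### 3.1 Estimand & setup

**Definition 1 (Model).** Fix $\alpha,\beta,\eta,L,c_0>0$, $0<\gamma'\le\gamma$, $\xi\ge0$ and $\underline\pi\in(0,1/2)$. The model $\mathcal P$ consists of the laws satisfying the following conditions.

1. $\|\pi\|_{(\alpha)}\le L$, $\|\mu_0\|_{(\beta)}\le L$ and $\underline\pi\le\pi\le1-\underline\pi$.
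2. $|\tau|\le1$ and $\|\tau\|_{(\gamma')}\le L$. On $D(\eta)=\{|\tau-\theta|\le\eta\}$, the function $\tau$ agrees with some $\widetilde\tau$ satisfying $\|\widetilde\tau\|_{(\gamma)}\le L$.
3. $F(0<|\tau-\theta|\le t)\le c_0t^\xi$ for all $t>0$.

Let $\mathcal T$ be the class of functions satisfying condition 2.

These are the smoothness, positivity and margin conditions of BKK, written for functions on the whole cube. The design may have atoms or a singular part.

**Definition 2 (Nondegenerate designs).** Fix $\overline f,\underline f>0$. For $h\in[0,1]$, let $\mathcal P_h$ contain the laws in $\mathcal P$ for which $F$ has a density at most $\overline f$ and
$$F\{\mathcal C_y(x)\}\ge\underline f\,y^d\quad\text{for all }x\in\operatorname{supp}F\text{ and }h\le y\le1.\tag{2}$$

**Remark 1.** BKK bound the eigenvalues of the local polynomial Gram matrix $Q$ at their bandwidth $h$. For a bounded density, this is equivalent to (2) at $y=h$. One direction follows by considering the constant polynomial, and the other from (F2). Our upper bound at bandwidth $h$ uses (2) only at $y=h$. The second matrix in BKK, $\Omega$, is the Gram matrix of a basis chosen by the user. It is the identity when that basis is orthonormalised under the localised design, and we impose no condition on it.

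The strong density assumption of Audibert and Tsybakov (2007) implies (2) with $h=0$. The designs in our lower bounds for $\mathcal P_0$ satisfy that assumption.

### 3.2 Testing the sign of the effect on an arbitrary set

Fix $K\ge1$. Let $E$ be a Borel subset of a cube of side $h$ in $\mathcal X$, let $g$ be a Borel function, and let $u\in(0,1]$. We say that a function $\tau'$ *predicts* the sign $\pm$ on $(E,g,u)$ if
$$u\le\pm(\tau'-g)\le Ku\quad\text{throughout }E.$$
Let $N=N(E)$ count the observations with $X_i\in E$. Put $R_i=Y_i-A_ig(X_i)$, and let $\phi(x)\in\mathbb R^J$ list the monomials of degree less than $\alpha\vee\beta$.

**Definition 3 (Sign test).** Divide the cube into $k$ congruent cells of side $\delta$. In each cell, split the observations that lie in $E$ into disjoint groups, in index order, and discard any remainder. Compute a score $U$ for each group. Return $+$ if the scores have positive sum, and $-$ otherwise. Below, $c_1\in(0,1)$ is a small constant and indices refer to members of a group.

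*Unknown design.* Use groups of size $m=J+2$ and $k=\lfloor\{N/(2m)\}^{1/d}\rfloor^d$. If $N<2m$, return $-$. Put
$$\varepsilon=c_1\min\{1,(u\delta^{-2s})^{1/(2s_1)}\},\qquad \Phi=[\phi(X_3),\dots,\phi(X_m)],\qquad z=\Phi^+\{\phi(X_1)-\phi(X_2)\},$$
where $\Phi^+$ is the Moore–Penrose inverse. Call the group *matched* if
$$\Phi z=\phi(X_1)-\phi(X_2),\qquad\|z\|_\infty\le\varepsilon,\qquad\|X_1-X_2\|_\infty\le\varepsilon\delta.$$
For a matched group, put $v=(1,-1,-z^T)^T$ and $U=(\sum_iv_iA_i)(\sum_iv_iR_i)$. Otherwise put $U=0$.

*Known design.* Use groups of size two and $k=\lceil h/(c_1u^{1/(2s)})\rceil^d$. Put $m=2J$. Draw auxiliary covariates $X_3,\dots,X_m$ independently from $F$ conditioned on the intersection of $E$ with the cell. Let $V$ be the orthogonal projection of $\mathbb R^m$ onto $\{v:\sum_iv_i\phi(X_i)=0\}$. Let $U$ be the expectation, over the auxiliary draws, of
$$\{V_{11}A_1+(m-1)V_{12}A_2\}R_1.$$

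Differences of close pairs appear in Robins et al. (2008). Their polynomial correction is due to Aronow and Lopatto (2026) and Dobriban et al. (2026), and was used for the CATE by Hou and Li (2026). Those analyses assume a density bounded below. Here the interpolation nodes may be degenerate, and we show that matches are frequent enough under every distribution.

**Lemma 1.** *Let $P\in\mathcal P$, and suppose that $\tau$ predicts a sign on $(E,g,u)$. Conditionally on $N$, the test returns the other sign with probability at most $C\exp\{-cI_h(N,u)\}$, where*
$$I_h(N,u)=Nu^2\min\{1,\ Nu^{d/(2s)}h^{-d}\}^{\nu}.$$
*The constants, including $c_1$, may depend on $K$, but not on $E,g,u,h$ or $F$.*

By (1), both $2-T$ and $2-(1+\nu)T+\nu d/(2s)$ are at most $-d/\gamma$. Hence, for every $\Lambda\ge1$,
$$N\ge\Lambda h^du^{-T}\quad\Longrightarrow\quad I_h(N,u)\ge\Lambda h^du^{-d/\gamma}.\tag{3}$$

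### 3.3 Bound on estimation error for arbitrary designs

We build estimators from tests, following Le Cam (1973) and Birgé (1983). Audibert and Tsybakov (2007) also use supremum-norm nets to avoid a lower bound on the density.

For each $u\le1$ there is a family $\mathcal B_u$ of Borel sets, with $\log|\mathcal B_u|\lesssim u^{-d/\gamma}$, that has the following property. For every $\tau\in\mathcal T$ and integer $|i|\le16$, some $B_{\tau,i}\in\mathcal B_u$ satisfies
$$\{|\tau-\theta-iu|\le u\}\subset B_{\tau,i}\subset\{|\tau-\theta-iu|\le2u\}.\tag{4}$$
Indeed, if $17u\le\eta/4$, use (F1) to choose net points $g_0$ within $\eta/4$ of $\tau$ and $g_1$ within $u/2$ of $\widetilde\tau$. Take
$$B_{\tau,i}=\{|g_0-\theta|\le\eta/2\}\cap\{|g_1-\theta-iu|\le3u/2\}.$$
The first set lies between $D(\eta/4)$ and $D(\eta)$, which gives (4). If $17u>\eta/4$, omit the first set and take $g_1$ within $u/2$ of $\tau$. The net needed in this case has bounded size.

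**Definition 4 (Multiscale estimator).** Take $K=16$ and $h=1$. For every $u=2^{-j}\in[1/n,1]$, consider the triples
$$(E,g,u)=(B\cap B',\ \theta+lu,\ u),\qquad B,B'\in\mathcal B_u,\quad l\in\{-16,\dots,16\}.$$
For a large constant $\Lambda$, run the sign test on those triples with
$$N(E)\ge N_u:=\Lambda u^{-T}(1+u^{d/\gamma}\log n).$$
Call $\tau'\in\mathcal T$ *compatible* if none of its predictions is contradicted by a test that was run. Choose a compatible $\widehat\tau$ and put $\widehat\Gamma=\{\widehat\tau>\theta\}$. If there is none, put $\widehat\Gamma=\emptyset$.

There are finitely many patterns of test outcomes. Fixing one choice for each pattern makes the estimator measurable. It does not use $\xi$.

**Proposition 1.** *Uniformly over $\mathcal P$, the multiscale estimator satisfies*
$$\mathbb E\,d_H(\widehat\Gamma,\Gamma)\lesssim n^{-(1+\xi)/(T+\xi)}.$$

*Proof.* Fix a triple at scale $u$. By Lemma 1 and (3), its test is run and contradicts $\tau$ with probability at most $C\exp\{-c\Lambda(u^{-d/\gamma}+\log n)\}$. If $nF(E)>2N_u$, Chernoff's inequality gives the same bound for the event $N(E)<N_u$. There are at most $\exp(Cu^{-d/\gamma})$ triples at scale $u$. So, for large $\Lambda$, with probability at least $1-C/n$,
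$$\tau\text{ is compatible, and every untested triple has }F(E)\le2N_u/n.$$
We work on this event.

Consider a point $x\in\widehat\Gamma\triangle\Gamma$ with $8u<|\widehat\tau(x)-\tau(x)|\le16u$. Name the two functions $\tau_+$ and $\tau_-$ so that $\tau_+(x)>\theta\ge\tau_-(x)$. Let $i$ and $i'$ be integers nearest to $\{\tau_+(x)-\theta\}/u$ and $\{\tau_-(x)-\theta\}/u$. Then $0\le i,-i'\le16$ and $7\le i-i'\le17$.

By (4), $x$ lies in $E=B_{\tau_+,i}\cap B_{\tau_-,i'}$. With $g=\theta+(i-3)u$, we have throughout $E$
$$u\le\tau_+-g\le5u,\qquad 2u\le g-\tau_-\le16u.$$
Two compatible functions thus make opposite predictions on $(E,g,u)$, so this triple was not tested. At most $2\cdot17^2$ sets $E$ arise as $x$ varies. Hence all such points $x$ together have mass $O(N_u/n)$.

Put $t=n^{-1/(T+\xi)}$. On $\widehat\Gamma\triangle\Gamma$ we have $|\tau-\theta|\le|\widehat\tau-\tau|\le2$. Use the margin condition where $|\tau-\theta|\le16t$, and the mass bound elsewhere. Since $T-d/\gamma\ge2$,
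$$d_H(\widehat\Gamma,\Gamma)\lesssim t^{1+\xi}+\sum_{t\le u=2^{-j}\le1}\frac{uN_u}{n}\lesssim t^{1+\xi}+\frac{t^{1-T}}n(1+t^{d/\gamma}\log n)\lesssim t^{1+\xi}.$$
The complementary event contributes $O(1/n)$, which is smaller. ∎

### 3.4 Bound on estimation error for nondegenerate designs

**Definition 5 (Local estimator).** Let $h\le1/2$ and $t=h^\gamma$. Partition $\mathcal X$ into cubes of side at most $h$. Enclose each one in a cube $\mathcal C\subset\mathcal X$ of side $2h$ that contains $\mathcal C_h(x)\cap\mathcal X$ for all of its points $x$.

Let $\mathcal G$ be the polynomials of degree less than $\gamma$ with $\|p\|_{\mathcal C}\le L'$. Here $L'\ge1$ bounds the Taylor polynomials of all functions with $\|\cdot\|_{(\gamma)}\le L$. Let $\mathcal N$ be a maximal $t$-separated subset of $\mathcal G$, and fix a small $\kappa\le1/L'$.

For distinct $p,q\in\mathcal N$, put $D=\|p-q\|_{\mathcal C}$ and $E_{pq}=\{x\in\mathcal C:p(x)-q(x)\ge\kappa D\}$. Let $E$ be whichever of $E_{pq},E_{qp}$ holds more observations. Run the sign test on $(E,(p+q)/2,\kappa D/4)$ with $K=4/\kappa$. The polynomial whose prediction is returned *beats* the other.

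On the small cube, let $\widehat\tau$ be an element $p\in\mathcal N$ minimising $\max\{\|p-q\|_{\mathcal C}:q\text{ beats }p\}$, with $\max\emptyset=0$. Break all ties by a fixed rule, and put $\widehat\Gamma=\{\widehat\tau>\theta\}$.

**Lemma 2.** *Let $h\ge h_n$, $P\in\mathcal P_h$ and $x\in\operatorname{supp}F$. Put $e=\inf_{p\in\mathcal G}\|\tau-p\|_{\mathcal C}$ for the cube $\mathcal C$ associated with $x$. For $y\ge C(t+e)$,*
$$\mathbb P\{|\widehat\tau(x)-\tau(x)|\ge y\}\le C\exp\{-c\,nt^T(y/t)^2\}.$$

**Corollary 1.** *For $h_n\le h\le1$, $\mathcal R_n(\mathcal P_h)\lesssim h^{\gamma(1+\xi)}$.*

*Proof.* The loss is bounded, so we may take $h$ below a small constant. If $\mathcal C\subset D(\eta)$, then $e\lesssim t$. Otherwise, since $\tau$ varies by $O(h^{\gamma'\wedge1})$ on $\mathcal C$, we have $|\tau-\theta|\ge\eta/2\ge C(t+e)$ there. In both cases, every support point with $|\tau(x)-\theta|\ge C't$ satisfies
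$$\mathbb P(x\in\widehat\Gamma\triangle\Gamma)\le C\exp[-c\,nt^T\{\tau(x)-\theta\}^2/t^2].\tag{5}$$
Since $nt^T\ge1$, the margin condition bounds the risk by $Ct^{1+\xi}\{1+\sum_{j\ge0}2^{j(1+\xi)}\exp(-c4^j)\}$. ∎

When (2) holds at all scales, the margin condition can imply a stronger version of itself.

**Lemma 3.** *Let $P\in\mathcal P_0$ and $\xi\gamma>d$. If $\xi>d$, then $F(0<|\tau-\theta|<c)=0$. If $d=1$ and $\xi\le1$, the margin condition holds with exponent $1/\lfloor1/\xi\rfloor$. The constants are uniform over $\mathcal P_0$.*

## 4 Minimax lower bound

For the lower bounds we take $L,c_0,\overline f$ sufficiently large and $\underline f$ sufficiently small, depending only on $d$, $\theta$ and the smoothness and margin exponents. Call the case $\nu>1$, $T>T_0$ the *exceptional regime*. It occurs exactly when the design is unknown, $\alpha\vee\beta>1$ and $s<\frac{d/4}{1+d/(2\gamma)}$.

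**Theorem 1.** *Let $\alpha,\beta,\gamma>0$, $d\ge1$ and $\xi\ge0$, and let the design be known or unknown. Outside the exceptional regime, the following hold as $n\to\infty$.*

*(a) For arbitrary designs,*
$$\mathcal R_n(\mathcal P)\asymp n^{-(1+\xi)/(T+\xi)}.$$

*(b) Uniformly over $h\in[h_n,1]$,*
$$\mathcal R_n(\mathcal P_h)\asymp\{h^\gamma\wedge n^{-1/(T+\xi)}\}^{1+\xi}.$$
*In particular, $\mathcal R_n(\mathcal P_{h_n})\asymp n^{-(1+\xi)/T}$ for every $\xi$.*

*(c) If $\xi(\gamma\wedge1)\le d$, then*
$$\mathcal R_n(\mathcal P_0)\asymp n^{-(1+\xi^*)/T},\qquad \xi^*=\begin{cases}1/\lfloor1/\xi\rfloor&\text{if }d=1\text{ and }\xi\gamma>1,\\ \xi&\text{otherwise.}\end{cases}$$
*If $\xi(\gamma\wedge1)>d$, then $\mathcal R_n(\mathcal P_0)\le Ce^{-cn}$.*

*In the exceptional regime, all upper bounds hold as stated. The lower bounds hold after multiplication by $c_\zeta n^{-\zeta}$, for every $\zeta>0$.*

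The upper bounds in (a) and (b) are Proposition 1 and Corollary 1. The polynomial upper bound in (c) follows from Lemma 3 and Corollary 1 with $h=h_n$. The exponential bound follows from Lemma 3 and (5), with $h$ a small constant. Appendix D proves the lower bounds.

That proof follows BKK in combining Assouad's method with the flat-top mixtures of Kennedy et al. (2024), which build on Robins et al. (2009). We allow the design to be thin near the level and the baseline CATE to be nonconstant. This removes the restriction $\xi\gamma\le d$.

In the exceptional regime we also randomise the design density. The idea of matching density-weighted moments by interpolation is that of Aronow and Lopatto (2026). We obtain the priors by separating convex sets, which avoids constructing them.

**Remark 2.** The theorem shows when the density estimate required in Lemma 3 of BKK can be dropped. Outside the exceptional regime, their rate is attainable with no information about $F$. Inside it, part (c) shows that their rate is unattainable without further assumptions, even when $\xi\gamma\le d$.

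## 5 Conclusions

We have found the minimax exponent for CATE level sets at all margin and smoothness exponents, for known and unknown designs. Dropping nondegeneracy of the design replaces $T$ by $T+\xi$. Not knowing the design changes the exponent only through $\nu$ in (1).

Several questions remain. In the exceptional regime, our bounds leave room for a factor $n^{o(1)}$. Our estimators use the smoothness exponents, and the multiscale estimator searches exponentially large families of sets, so practical and adaptive versions would be useful. Finally, as in BKK, the least favourable designs have gaps and vary with $n$. We do not determine the rate for one fixed design, such as the uniform distribution.

## Appendix A. Proof of Lemma 1

Put $\Delta=\tau-g$ and suppose that $u\le\Delta\le Ku$ on $E$. The other sign is symmetric. Note that $|R_i|\le K+2$ when $X_i\in E$.

Condition on which observations lie in $E$, and then on their cells. The observations in a cell are now independent, with a common covariate law $G$.

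We have $\mathbb E(R\mid X)=\mu_0+\pi\Delta$ and $\operatorname{cov}(A,R\mid X)=\pi(1-\pi)\Delta$. Identify functions with their vectors of values on $m$ observations. For any matrix $V$ determined by their covariates,
$$\mathbb E(A^TVR\mid X_1,\dots,X_m)=\sum_iV_{ii}\pi_i(1-\pi_i)\Delta_i+\pi^TV\mu_0+\pi^TV(\pi\Delta).\tag{6}$$

### A.1 Unknown design

For $N<2m$ the claim is trivial, after enlarging $C$. Otherwise there are at least $N/m-k\ge N/(2m)$ groups, and $\delta^d\lesssim h^d/N$.

*Mean of a matched score.* The vector $v$ annihilates polynomials of degree less than $\alpha\vee\beta$. Let $e$ be the Taylor remainder of $\pi$ about a point of the cell. Then $|e|\lesssim\delta^\alpha$ on the cell, and
$$|e(X_1)-e(X_2)|\lesssim\delta^\alpha\varepsilon^{\alpha\wedge1}.$$
For $\alpha\le1$ this is the Hölder condition. For $\alpha>1$ it follows from $|\nabla e|\lesssim\delta^{\alpha-1}$. Since $\|z\|_\infty\le\varepsilon$, we get $|v^T\pi|\lesssim\delta^\alpha\varepsilon^{\alpha\wedge1}$. In the same way, $|v^T\mu_0|\lesssim\delta^\beta\varepsilon^{\beta\wedge1}$.

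Apply (6) with $V=vv^T$. The first term is at least $2\underline\pi(1-\underline\pi)u$. The other two have total modulus at most
$$C(\delta^{2s}\varepsilon^{2s_1}+\varepsilon^{\alpha\wedge1}u)\le C(c_1^{2s_1}+c_1^{\alpha\wedge1})u.$$
For small $c_1$, a matched score therefore has conditional mean at least $cu$.

*Probability of a match.* Given $X_3,\dots,X_m$, let $W$ be the set of $x$ in the cell with $\phi(x)\in\Phi[-1,1]^J$. Any $J+1$ vectors in $\mathbb R^J$ satisfy a nontrivial linear relation. Dividing by its largest coefficient expresses one vector in terms of the others, with coefficients in $[-1,1]$. Exchangeability then gives
$$\mathbb E\,G(W)\ge1/(J+1).$$

Let $x_0$ be a corner of the cell. The polynomial map
$$x\mapsto\big((x-x_0)/\delta,\ \Phi^+\phi(x)\big)$$
sends $W$ into $[-\sqrt J,\sqrt J]^{d+J}$, because $\Phi^+$ selects the solution of least Euclidean norm. Cover this box by a grid of half-open cubes of side $\varepsilon$. The grid cube containing the image of $x$ is determined by the signs of $O(1/\varepsilon)$ polynomials in $x$ of bounded degree. By (F3), only $O(\varepsilon^{-d})$ grid cubes are reached, whatever $\Phi$ is.

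If $X_1,X_2\in W$ have images in the same grid cube, the group is matched. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb P(\text{match})\gtrsim\varepsilon^d\,\mathbb E\{G(W)^2\}\gtrsim\varepsilon^d.$$

*Concentration.* Let $p$ be the expected number of matched groups. Then
$$p\gtrsim N\varepsilon^d\gtrsim N\min\{1,Nu^{d/(2s)}h^{-d}\}^{s/s_1}.$$
The scores are independent and bounded. Their sum has mean at least $cup$ and variance at most $Cp$. Bernstein's inequality bounds the error probability by $\exp(-cu^2p)$, as required.

### A.2 Known design

By exchangeability, $m\,\mathbb EU=\mathbb E(A^TVR)$, where the right side is computed for $m$ complete observations with covariate law $G$. We have $V_{ii}\ge0$ and $\operatorname{tr}V\ge J$. Taylor expansion gives $\|V\pi\|\lesssim\delta^\alpha$ and $\|V\mu_0\|\lesssim\delta^\beta$. Since $V$ is a projection and $\delta\le c_1u^{1/(2s)}$, equation (6) yields
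$$m\,\mathbb EU\ge J\underline\pi(1-\underline\pi)u-C(c_1^{2s}+c_1^\alpha)u\ge cu.$$
The scores are bounded. If there are $B_N$ pairs, Hoeffding's inequality bounds the conditional error probability by $\exp(-cu^2B_N)$.

It remains to average over the cell labels. Let $N'$ be an independent Poisson variable with mean $N/2$. The number of pairs increases with the sample, and $\mathbb P(N'\le N)\ge1/2$. Hence
$$\mathbb E\exp(-cu^2B_N)\le2\,\mathbb E\exp(-cu^2B_{N'}).$$
With $N'$ observations the cell counts are independent Poisson variables. Split them into at most $k+N$ independent Poisson variables, with means $\lambda_j\le1$ summing to $N/2$. Each supplies a pair with probability at least $\lambda_j^2/6$, and $\sum_j\lambda_j^2\ge N^2/\{4(k+N)\}$. The error probability is therefore at most
$$2\exp\{-cu^2N^2/(k+N)\}.$$
Since $k\lesssim1+h^du^{-d/(2s)}$, this proves the lemma. ∎

## Appendix B. Proof of Lemma 2

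Put $\Lambda=nt^T\ge1$, and choose $p\in\mathcal N$ with $\|\tau-p\|_{\mathcal C}\le t+e$. Let $q\in\mathcal N$ have $D=\|p-q\|_{\mathcal C}\ge4(t+e)/\kappa$, and put $u=\kappa D/4\le1$. Since $\|\tau-p\|_{\mathcal C}\le u$, the functions $\tau$ and $p$ make the same prediction on each of $E_{pq}$ and $E_{qp}$.

We have $F(\mathcal C)\ge\underline fh^d$. By (F2) and the upper bound on the density, a small enough $\kappa$ ensures
$$F(E_{pq}\cup E_{qp})\ge\underline fh^d/2.$$
So, except with probability $\exp(-cnh^d)$, the selected set has $N\ge\underline fnh^d/8$ observations. Here $nh^d\ge\Lambda t^{-2}\ge\Lambda(u/t)^2$. For such $N$, (3) gives
$$I_{2h}(N,u)\ge(u/t)^2I_{2h}(N,t)\gtrsim\Lambda(u/t)^2,$$
because changing $N$ by a constant factor changes $I_{2h}$ by at most a constant factor. Apply Lemma 1 to each of the two sets. It follows that $q$ beats $p$ with probability at most $C\exp\{-c\Lambda(D/t)^2\}$.

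Suppose the selected polynomial $\widehat p$ is at distance at least $y/2$ from $p$. One of the two beats the other. By the minimising property of $\widehat p$, in either case $p$ is beaten by some $q$ at distance at least $y/2$.

By volume comparison, at most $(C2^jy/t)^{C}$ elements of $\mathcal N$ lie within $2^jy$ of $p$. Summing over the shells $2^{j-1}y\le D<2^jy$, $j\ge0$, gives
$$\mathbb P(\|\widehat p-p\|_{\mathcal C}\ge y/2)\le C\exp\{-c\Lambda(y/t)^2\}$$
for $y\ge8(t+e)/\kappa$. The triangle inequality completes the proof. ∎

## Appendix C. Proof of Lemma 3

Put $k=\lfloor d/\xi\rfloor$, so that $k<\gamma$. Take a support point $x$ with $0<|\tau(x)-\theta|\le\eta/2$. For $y$ below a fixed $y_0$, we have $\tau=\widetilde\tau$ on $\mathcal C_y(x)\cap\mathcal X$. Let $p$ be the Taylor polynomial of $\widetilde\tau-\theta$ at $x$, and put $m(y)=\|p\|_{\mathcal C_y(x)}$.

By (F2) and (2), $|p|\ge\kappa m(y)$ on a subset of $\mathcal C_y(x)$ of mass at least $\underline fy^d/2$. If $m(y)\ge C_1y^\gamma$ with $C_1$ large, then $0<|\tau-\theta|\le2m(y)$ on that subset. The margin condition therefore gives
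$$m(y)\ge C_1y^\gamma\quad\Longrightarrow\quad m(y)\ge c_2y^{d/\xi}.$$
Since $d/\xi<\gamma$, we can shrink $y_0$ so that $c_2y^{d/\xi}\ge2C_1y^\gamma$ on $(0,y_0]$. The continuous function $m(y)/y^\gamma$ then avoids $[C_1,2C_1)$, and it tends to infinity as $y\to0$. Hence $m(y)\ge c_2y^{d/\xi}$ on all of $(0,y_0]$.

On the other hand,
$$m(y)\le C\max_{|j|\le k}|\partial^j(\widetilde\tau-\theta)(x)|+Cy^{k+1}.$$
As $k+1>d/\xi$, a small fixed $y$ shows that this maximum is at least some $c>0$.

If $\xi>d$, then $k=0$, which gives the first claim.

If $d=1$ and $\xi\le1$, the derivatives of order at most $k$ are equicontinuous over the model. Divide $[0,1]$ into a fixed number of short intervals. On each interval containing a point $x$ as above, some derivative of $\tau-\theta$ of order $j\le k$ has modulus at least $c/2$. For small $t$, the part of this interval with $|\tau-\theta|\le t$ is empty if $j=0$. Otherwise it has length $O(t^{1/k})$ by (F4). The density is bounded, so the second claim follows. ∎

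## Appendix D. Proof of Theorem 1

It remains to prove the lower bounds. Put $T'=T$ outside the exceptional regime. Inside it, fix any $T_0<T'<T''<T$ and allow constants to depend on these choices. We prove the bounds with $T'$ in place of $T$, which suffices.

Step 1 constructs the laws. Step 2 compares mixtures within one cell. Step 3 converts this comparison into a risk bound, and Step 4 chooses the designs.

### Step 1: Construction of fluctuated densities

Let $t>0$ be small. Define $r$ and $\delta$ by rounding the following values up to powers of two:
$$r:\ t^{1/\gamma};\qquad \delta:\ \begin{cases}t^{1/\gamma}&\text{if }T=T_0,\\ t^{1/(2s)}&\text{if }T>T_0\text{ and }\nu=1,\\ t^{T''/d}&\text{in the exceptional regime.}\end{cases}$$
In each case $\delta\le r$.

For $\rho=2^{-j}$, let $\Pi_\rho$ be the set of points of $[0,1)^d$ whose coordinates all have $j$th binary digit zero. It is a union of dyadic cubes of side $\rho$, separated by gaps of width $\rho$. For each such cube $Q$, let $\psi_Q$ be a rescaled copy of a fixed smooth bump that equals one on $Q$ and vanishes outside its $\rho/3$-neighbourhood. Call the cubes of $\Pi_r$ *blocks*, and call the cubes of $\Pi_\delta$ inside blocks *cells*.

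Step 4 will specify three objects:

- a collection of *active* blocks $B_i$;
- a fixed smooth function $\Delta_0$ with $|\Delta_0|\le c_\theta:=(1-|\theta|)/4$;
- a design $F_0$ on $\Pi_r\cap\Pi_\delta$, with density at most $\lambda$ on the active blocks and conditional density $O(\delta^{-d})$ on each cell of positive mass.

Rescale a cell of positive mass to the unit cube, and let $G$ be the conditional law of $F_0$ there. Let $\Theta$ be the set of triples $\vartheta=(w,a,b)$ with
$$\tfrac12\le w\le2,\qquad\int w\,dG=1,\qquad\|a\|_{(\alpha)}\le\delta^\alpha,\qquad\|b\|_{(\beta)}\le\delta^\beta,$$
where $w$ is Borel and the Hölder norms are taken on $[-1,2]^d$.

Take signs $\omega_i=\pm1$ and one triple for each such cell $Q$ in an active block. In the original coordinates, define a law with binary $Y$ by
$$\pi=\frac12+\sum_Q\psi_Qa_Q,\qquad \mu_0=\frac{1-\theta}2+\sum_Q\psi_Qb_Q,\qquad \tau=\theta+\Delta_0+t\sum_i\omega_i\psi_{B_i}.$$
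Set $dF=w_Q\,dF_0$ on these cells, and $F=F_0$ elsewhere.

Within each sum the supports are disjoint. By scaling, the Hölder norms of orders $\alpha,\beta,\gamma$ are bounded by constants. For small $t$, all four conditional probabilities of $(A,Y)$ are bounded away from zero, and conditions 1 and 2 of Definition 1 hold. Also $F_0/2\le F\le2F_0$, and the cell masses do not depend on the parameters.

Put $S=2A-1$ and $W=2Y-1$. In a cell of $B_i$, the conditional likelihood of $(A,Y)$ is
$$\ell=(\tfrac12+Sa)\big[\tfrac12+W\{S\theta/2+b+A(\Delta_0+\sigma)\}\big],\qquad\sigma=\omega_it.$$
With $\pi=\frac12+a$, the identity $A=(\frac12+Sa)+(1-\pi)S$ gives
$$\partial_\sigma\ell=\pi\,\partial_b\ell+\pi(1-\pi)\,\partial_a\partial_b\ell.\tag{7}$$

### Step 2: Hellinger distance within a cell

Given priors $\varpi_\pm$ on $\Theta$, let $H_m$ be the Hellinger distance between the two mixture laws of $m$ observations from the cell. One uses $\vartheta\sim\varpi_+$ and $\sigma=t$. The other uses $\vartheta\sim\varpi_-$ and $\sigma=-t$.

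**Lemma 4.** *(i) If $t\le\delta^{2s}$, there are priors with $w\equiv1$ such that $H_1=0$ and $H_m^2\le C^mt^2$ for all $m$.*

*(ii) Fix an integer $M\ge2$. If $0<\varepsilon\le1/3$ and $t\le c_M\delta^{2s}\varepsilon^{2s_1}\log^{-M}(1/\varepsilon)$, there are finitely supported priors such that*
$$H_m^2\le C_Mt^2\varepsilon^d\log^M(1/\varepsilon)\quad\text{for all }m\le M.$$

*Proof of (i).* Take constant functions $a=z\delta^\alpha$ and $b=z'\delta^\beta$. Give $(z,z')\in\{-1,1\}^2$ probability
$$\frac14\Big(1-\frac{\sigma z'}{2\delta^\beta}-\frac{\sigma zz'}{4\delta^{2s}}\Big)\ge0.$$
Then $\mathbb Ea=0$, $\mathbb Eb=-\sigma/2$ and $\mathbb E(ab)=-\sigma/4$. The coefficient of $\sigma$ in $\mathbb E\ell$ is $W(-1/4-S/4+A/2)=0$. Hence $H_1=0$.

Let $\mathcal L_\sigma=\prod_{i\le m}\ell_i$, and let $\mathbb E_0$ average over uniform signs. The derivatives $\partial_\sigma$, $\partial_b$ and $\partial_a\partial_b$ of $\mathcal L_\sigma$ are $O(m^2)$. Thus
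$$|\mathbb E_0(z'\mathcal L_\sigma)|\lesssim m^2\delta^\beta,\qquad|\mathbb E_0(zz'\mathcal L_\sigma)|\lesssim m^2\delta^{2s}.$$
Both mixture likelihoods are therefore within $O(m^2t)$ of $\mathbb E_0\mathcal L_0$. Both are at least $c^m$, which proves (i).

*Proof of (ii).* Constants may depend on $M$. Put
$$e^2=\varepsilon^d\log^M(1/\varepsilon),\qquad\Lambda=\delta^{-2s}\varepsilon^{-2s_1}\log^M(1/\varepsilon).$$
Let $p_{\vartheta,\sigma}=\prod_{i\le M}w(x_i)\ell_i$, a density with respect to $(G\times\text{counting measure})^M$. These densities are bounded below, and $H_m\le H_M$ for $m\le M$. It suffices to show that the $L_2$ distance $D$ between the convex hulls of $\{p_{\vartheta,t}\}$ and $\{p_{\vartheta,-t}\}$ is $O(te)$.

*Separation.* Suppose $D>0$. Take the element of least norm in the closure of the difference of the two hulls, and normalise it. This gives a unit vector $\varphi$, symmetric in the $M$ observations, such that $\Psi(\vartheta,\sigma)=\langle\varphi,p_{\vartheta,\sigma}\rangle$ satisfies
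$$D\le\inf_\vartheta\Psi(\vartheta,t)-\sup_\vartheta\Psi(\vartheta,-t).$$
Let $\operatorname{osc}(\sigma)=\sup_\vartheta\Psi(\vartheta,\sigma)-\inf_\vartheta\Psi(\vartheta,\sigma)$. We will show that, for all $\vartheta$ and $|\sigma|\le t$,
$$|\partial_\sigma\Psi(\vartheta,\sigma)|\le C\{\Lambda\operatorname{osc}(\sigma)+e\}.\tag{8}$$

To see that (8) suffices, let $\Sigma=\sup_{\vartheta,\sigma}|\Psi(\vartheta,\sigma)-\Psi(\vartheta,-t)|$, which is finite. Integrating (8) gives
$$\Sigma\le2Ct\big[\Lambda\{\operatorname{osc}(-t)+2\Sigma\}+e\big].$$
Choose $c_M$ so that $2Ct\Lambda\le1/4$. Then $\Sigma\le\operatorname{osc}(-t)/2+4Cte$, and hence $D\le\Sigma-\operatorname{osc}(-t)\le4Cte$.

*Polarisation.* To prove (8), fix $\sigma$ and $\vartheta=(w,a,b)$. For functions $a',b'$ and $x=(x_1,\dots,x_M)$, put
$$\Xi(x;a',b')=\sum_{(A_i,Y_i)_{i\le M}}\varphi\prod_i\ell_i\ -\ \Psi(\vartheta,\sigma),$$
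with $\ell_i$ evaluated at $a_i=a'(x_i)$ and $b_i=b'(x_i)$. This function is symmetric in $x$. Write $\Xi_j=\partial_{b_j}\Xi$ and $\Xi_{ij}=\partial_{a_i}\partial_{b_j}\Xi$, both evaluated at $(a,b)$. Their $L_2(G^M)$ norms are $O(1)$.

Let $\|p\|_{(\alpha)}$, $\|q\|_{(\beta)}$ and $\|g_1\|_\infty,\dots,\|g_M\|_\infty$ be at most one. Consider the polynomial in $(y,z)\in\mathbb R^4\times\mathbb R^M$ given by
$$\int\Xi(x;\ y_1a+y_2\delta^\alpha p,\ y_3b+y_4\delta^\beta q)\prod_{i}\Big\{1+\sum_lz_lg_l(x_i)\Big\}\,dG^M.$$
If all $|y_j|\le1/2$ and $|z_l|\le1/(3M)$, normalising $1+\sum_lz_lg_l$ produces a triple in $\Theta$. On this box the polynomial is therefore bounded by $(4/3)^M\operatorname{osc}(\sigma)$. Its degree is at most $3M$, so all its coefficients are $O(\operatorname{osc}(\sigma))$.

By symmetry, the coefficient of $z_1\cdots z_M$ is $M!\int\Xi\prod_lg_l(x_l)\,dG^M$. Differentiate it in $y_2$ and $y_4$, or in $y_4$ alone, at $y=(1,0,1,0)$. By homogeneity, for all $p,q,g_l$,
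$$\Big|\int\sum_{i,j}p(x_i)q(x_j)\,\Xi_{ij}\prod_lg_l(x_l)\,dG^M\Big|\lesssim\delta^{-2s}\operatorname{osc}(\sigma)\|p\|_{(\alpha)}\|q\|_{(\beta)}\prod_l\|g_l\|_\infty,\tag{9}$$
$$\Big|\int\sum_jq(x_j)\,\Xi_j\prod_lg_l(x_l)\,dG^M\Big|\lesssim\delta^{-\beta}\operatorname{osc}(\sigma)\|q\|_{(\beta)}\prod_l\|g_l\|_\infty.\tag{10}$$
Taking real and imaginary parts extends these bounds to complex $g_l$.

By (7) and symmetry, the quantity to be bounded is
$$\partial_\sigma\Psi=M\int\big[\pi(x_1)\,\Xi_1+\pi(x_1)\{1-\pi(x_1)\}\,\Xi_{11}\big]\prod_lw(x_l)\,dG^M.\tag{11}$$
We isolate $\Xi_{11}$ and $\Xi_1$ in (9) and (10) by using functions that vanish at $x_2,\dots,x_M$.

*Interpolation.* Choose a smooth $\chi\ge0$ supported in $\{1/2\le\|v\|\le2\}$, with $\sum_{j\in\mathbb Z}\chi(2^jv)=1$ for $v\ne0$. For nonnegative integers $\mathbf j=(j_2,\dots,j_M)$, put
$$\rho_l=\sqrt d\,2^{-j_l},\qquad\chi_{\mathbf j}(x)=\prod_{l\ge2}\chi\{(x_1-x_l)/\rho_l\},\qquad|\mathbf j|=\sum_lj_l.$$
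These functions sum to one almost everywhere. Insert this sum in (11).

Since $G$ has a bounded density, the support of $\chi_{\mathbf j}$ has measure $O(2^{-d|\mathbf j|})$. The terms with $|\mathbf j|>\log_2(1/\varepsilon)$ sum to at most one and are supported on a set of measure $O(e^2)$. By Cauchy–Schwarz, they contribute $O(e)$ to (11).

There are $O(\log^M(1/\varepsilon))$ remaining terms. Fix one. Put $u_\zeta(y)=\sin y$ if $\zeta<1$, and $u_\zeta(y)=y$ if $\zeta\ge1$. The sum $\sum_{k\le d}u_\alpha(v_k)u_\beta(v_k)$ is positive on the support of $\chi$. Therefore
$$\chi(v)=\widetilde\chi(v)\sum_{k\le d}u_\alpha(v_k)u_\beta(v_k)$$
for a smooth, compactly supported $\widetilde\chi$. Thus $\chi_{\mathbf j}$ is a sum of $d^{M-1}$ terms, indexed by $(k_2,\dots,k_M)$, of the form
$$p_x(x_1)\,q_x(x_1)\prod_{l\ge2}\widetilde\chi\{(x_1-x_l)/\rho_l\},\qquad p_x(y)=\prod_{l\ge2}u_\alpha\{(y-x_l)_{k_l}/\rho_l\}.$$
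Here $q_x$ is defined like $p_x$, with $u_\beta$ in place of $u_\alpha$. Both vanish at $x_2,\dots,x_M$, so
$$p_x(x_1)q_x(x_1)\,\Xi_{11}=\sum_{i,j}p_x(x_i)q_x(x_j)\,\Xi_{ij}.$$

By linearity or the sine subtraction formula, the $l$th factor of $p_x(y)$ is a sum of two products $p(y)g(x_l)$ with $\|p\|_{(\alpha)}\|g\|_\infty\lesssim\rho_l^{-(\alpha\wedge1)}$. The same holds for $q_x$ with $\beta$. Hölder norms are submultiplicative up to constants. Finally, Fourier inversion writes each $\widetilde\chi\{(x_1-x_l)/\rho_l\}$ as an integral of products $g(x_1)g'(x_l)$ with $|g|=|g'|=1$, against a fixed integrable weight.

We can therefore apply (9) term by term, absorbing $w$ and $\pi(1-\pi)$ into the $g_l$. The contribution of $\chi_{\mathbf j}\Xi_{11}$ to (11) is at most
$$C\delta^{-2s}\operatorname{osc}(\sigma)\prod_{l\ge2}\rho_l^{-2s_1}\lesssim\delta^{-2s}\varepsilon^{-2s_1}\operatorname{osc}(\sigma).$$
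For $\chi_{\mathbf j}\Xi_1$, absorb each $u_\alpha$ factor into the corresponding $\widetilde\chi$ and apply (10). This gives the smaller bound $C\delta^{-\beta}\varepsilon^{-(\beta\wedge1)}\operatorname{osc}(\sigma)$. Summing over $\mathbf j$ proves (8). ∎

### Step 3: Reduction to testing

Let $\mathcal V$ be the set of points in active blocks where $|\Delta_0|\le2t/3$.

**Lemma 5.** *If $t$ is small and $n\lambda\le c\,t^{-T'}$ for a small constant $c$, every estimator has risk at least $tF_0(\mathcal V)/24$ at some law from Step 1. Outside the exceptional regime, this holds with $F=F_0$.*

*Proof.* Draw the signs $\omega_i$ independently and uniformly. Given them, draw the triples in the cells of $B_i$ independently from priors $\varpi_{\omega_i}$, chosen below for each cell.

The law of the cell labels does not depend on the parameters. Given the labels and $\omega$, different cells are independent under the mixture. Let $N_Q$ be the count in cell $Q$. Flipping $\omega_i$ therefore changes the law of the sample by a squared Hellinger distance
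$$H^2\le\sum_{Q\subset B_i}\mathbb E\,H_{N_Q}^2.$$
A block has at most $(r/\delta)^d$ cells, and $\mathbb P(N_Q\ge m)\le(n\lambda\delta^d)^m/m!$.

*Case $T=T_0$.* Use the single triple $(1,0,0)$. Then $H_m^2\lesssim mt^2$, so $H^2\lesssim n\lambda r^dt^2\lesssim n\lambda t^T$.

*Case $T>T_0$ and $\nu=1$.* Use Lemma 4(i). Since $T<d/(2s)$, we have $n\lambda\delta^d\le1$. Hence
$$H^2\lesssim(r/\delta)^d(n\lambda\delta^d)^2t^2\lesssim(n\lambda t^T)^2.$$

*Exceptional regime.* Put $\varepsilon=t^{(T-T_0)/d}$, and choose $M\ge2$ with $(M+1)(T''-T')\ge T''$. Equation (1) gives $2sT+2s_1(T-T_0)=d$. Therefore
$$\delta^{2s}\varepsilon^{2s_1}\asymp t^{1-2s(T-T'')/d},$$
and Lemma 4(ii) applies for small $t$. It yields
$$H^2\lesssim(r/\delta)^d\{t^2\varepsilon^d\log^M(1/t)+(n\lambda\delta^d)^{M+1}\}\lesssim t^{T-T''}\log^M(1/t)+t^{d/\gamma}.$$

In every case we can ensure $H^2\le1/4$, so the total variation distance is at most $1/2$. Any estimator of $\omega_i$ then errs with average probability at least $1/4$.

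For $x\in\mathcal V\cap B_i$, the difference $\tau(x)-\theta$ has sign $\omega_i$ and modulus at least $t/3$. Hence $x\in\widehat\Gamma\triangle\Gamma$ with average probability at least $1/4$. Integrating over $\mathcal V$ and using $F\ge F_0/2$ proves the lemma. ∎

### Step 4: Choice of design and final bound

**Parts (a) and (b).** Take $\Delta_0=0$ and
$$t=c\min\{h^\gamma,n^{-1/(T'+\xi)}\}.$$
Make alternate layers of blocks along the first coordinate active. Let $F_0$ spread mass $t^\xi/2$ uniformly over the cells in active blocks, and the remaining mass uniformly over the other cells.

The density is bounded, and we may take $\lambda=4^dt^\xi$. Thus Lemma 5 applies for small $c$. On the support, $|\tau-\theta|$ equals $t$ on a set of mass $t^\xi/2$ and vanishes elsewhere, so the margin condition holds.

For $Cr\le y\le1$, every cube $\mathcal C_y(x)$ with $x\in\mathcal X$ contains at least $c(y/r)^d$ inactive blocks, each of mass at least $r^d$. Since $Cr\le h$ when the constant in $t$ is small, (2) holds.

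Finally, $F_0(\mathcal V)=t^\xi/2$, and Lemma 5 gives risk at least $t^{1+\xi}/48$. This proves (b). Taking $h=1$ proves (a).

**Part (c) when $\xi\gamma\le d$.** Call a set *thick* if it fills a fixed positive fraction of every dyadic cube that it meets. The uniform law on a thick set has bounded density and conditional cell densities $O(\delta^{-d})$. It also satisfies (2) with $h=0$. Indeed, for $x$ in its support, $\mathcal C_y(x)$ contains a dyadic cube of side at least $y/8$ that meets the set.

Let $F_0$ be uniform on $\Pi_r\cap\Pi_\delta$, which is thick with fraction $4^{-d}$. Take $\Delta_0=0$ and $t=cn^{-1/T'}$. Activate $\lceil t^\xi(2r)^{-d}\rceil$ blocks. Their mass lies between $t^\xi$ and $t^\xi+(2r)^d\lesssim t^\xi$. The margin condition holds, and Lemma 5 gives risk at least $ct^{1+\xi}$.

**Part (c) when $\xi\gamma>d$.** The assumption $\xi(\gamma\wedge1)\le d$ now implies $0<\xi\le d$. Put $k=\lceil1/\xi\rceil$ if $d\ge2$, and $k=\lfloor1/\xi\rfloor$ if $d=1$. In both cases $1\le k\xi^*\le d$. Writing $x_1,\dots,x_d$ now for coordinates, take
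$$\Delta_0(x)=c_\theta x_1^k,\qquad t=\tfrac32c_\theta\rho^k,$$
where $\rho$ is the largest power of two for which $t\le cn^{-1/T'}$. Make every block active.

Define the integers
$$e_j=\lfloor j(k\xi^*-1)\rfloor-\lfloor(j-1)(k\xi^*-1)\rfloor\in\{0,\dots,d-1\}.$$
Let $\mathcal S$ consist of the points of $\Pi_r\cap\Pi_\delta\cap\Pi_\rho$ with the following property: for every $j\ge1$ with $x_1<2^{-j}$, the $j$th binary digits of $x_2,\dots,x_{1+e_j}$ are zero. Let $F_0$ be uniform on $\mathcal S$.

The set $\mathcal S$ is thick. To see this, fix the first $j$ digits of a point of $\mathcal S$. Among the next four positions, at least one is not constrained by $\Pi_r$, $\Pi_\delta$ or $\Pi_\rho$. Set that digit of $x_1$ to one, and set all other digits in these four positions to zero. At most three later positions are then constrained. So $\mathcal S$ fills at least a fraction $2^{-7d}$ of the dyadic cube.

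A point of $\mathcal S$ with $x_1<2^{-j}$ has $j+\lfloor j(k\xi^*-1)\rfloor+O(1)$ prescribed digits in its first $j$ positions. Every choice of the other digits in these positions occurs in $\mathcal S$. Together with thickness, this gives
$$F_0(x_1\le y)\asymp y^{k\xi^*},\qquad0<y\le1.\tag{12}$$

On $\mathcal S$, either $x_1<\rho$ or $x_1\ge2\rho$. In both cases,
$$|\tau-\theta|=c_\theta\,\big|x_1^k\pm\tfrac32\rho^k\big|\ge c_\theta x_1^k/4.$$
By (12), $F(|\tau-\theta|\le u)\lesssim u^{\xi^*}$ for all $u>0$. Since $\xi^*\ge\xi$, all the laws belong to $\mathcal P_0$.

Finally, (12) gives $F_0(\mathcal V)=F_0(x_1\le\rho)\asymp t^{\xi^*}$. Lemma 5, with $\lambda$ constant, yields
$$\mathcal R_n(\mathcal P_0)\gtrsim t^{1+\xi^*}\asymp n^{-(1+\xi^*)/T'}.$$
This completes the proof of Theorem 1. ∎
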